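# Which Aggregators Are Topology-Independent? Pivotal Agents and the Uniqueness of the Weighted Mean under Label Poisoning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peng, Li, Vlaski and Ling showed that, under label poisoning, decentralized gradient descent with the weighted mean has a learning error governed by the global fraction of poisoned agents on every connected topology. We prove a converse. Take any degree $d\ge3$ and any coordinate-wise aggregator that is symmetric, monotone and affine equivariant. Unless it is the mean, there are arbitrarily large $d$-regular networks in which a bounded change in the label of **one** agent moves the learned model by a constant. Under the mean, the effect is $1/W$ in a network of $W$ agents. The proof rests on a classification, in any dimension and without monotonicity, of the aggregators that keep a margin from their extreme inputs. If single agents have vanishing influence under such an aggregator, then it obeys a local conservation law, and its steady state is the same M-estimator on every topology. For the trimmed mean, FABA and IOS, we show that one agent can have influence at least half the local contamination rate, however small the global rate is.

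## I. Introduction

In decentralized learning, agents train a common model by combining local gradient steps with the models of their neighbors. The rule that combines these models is called the aggregator. Under label poisoning, some agents hold corrupted labels but run the algorithm faithfully. The usual defense is to replace the weighted mean with a nonlinear aggregator that discounts outliers.

Peng, Li, Vlaski and Ling [1] questioned this practice. They proved that the learning error of the weighted mean is $O(\delta^2A^2)$ on every connected network, where $\delta$ is the fraction of poisoned agents and $A$ bounds their gradient disturbances. Their guarantee for robust aggregators depends instead on the topology and on the worst neighborhood.

This leaves open whether a better nonlinear aggregator could share the guarantee of the mean. We study a very weak consequence of that guarantee: a single poisoned agent should become harmless as the network grows. We find that **among symmetric, monotone and affine equivariant aggregators, only the mean has this property**. Our contributions are as follows.

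**C1)** Every other aggregator in this class admits *pivotal agents*, whose influence stays bounded away from zero in arbitrarily large networks. This happens even though all agents have the same degree and use the same rule (Theorem 1).

**C2)** For a broad class of vector-valued aggregators, we determine exactly which ones keep the steady state immune to single agents. They have the form $\psi^{-1}(\sum_i\phi(t_i))$ in the differences $t_i$ between neighboring models. Among Lipschitz rules that commute with scalings and orthogonal maps, this leaves only weighted means (Theorem 2).

**C3)** For the trimmed mean, FABA and IOS, one agent can have influence at least $\delta_{\max}/2$ while $\delta\to0$, where $\delta_{\max}$ is the local contamination rate. With moderate trimming, this holds even on expanders and is order-optimal for the trimmed mean (Theorem 3).

### A. Related Works

Common robust aggregators include the trimmed mean (TriMean) [3], FABA [4], IOS [5], the geometric median (RFA) [6] and clipped gossip (CG) [7]. Their decentralized guarantees involve local contamination and spectral properties of the network [5], [7], [8]. Global robust statistics can also be computed by gossiping auxiliary variables [9]. We consider algorithms that exchange only models.

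The closest works are [1] and its centralized predecessor [2]. Theorem 3 of [1] gives a lower bound $\Omega(\delta_{\max}^2\min\{A^2,\xi^2\})$ for majority-dominant robust aggregators, where $\xi$ is the heterogeneity. In the networks used there, the regular agents form a clique, which forces $\delta_{\max}\le\delta$. Those networks therefore do not reach the regime $\delta\ll\delta_{\max}$, in which the mean is expected to win. Our bounds hold in that regime, and they also apply to aggregators arbitrarily close to the mean.

Vanishing individual influence is the criterion of Golub and Jackson [10] for the wisdom of crowds under linear averaging. Cerreia-Vioglio, Corrao and Lanzani [11] study monotone, translation equivariant opinion aggregators and identify a trade-off between connectivity and nonlinearity. Cohesive groups and small sets that convert a whole network are familiar in threshold dynamics [12], [13], and Theorem 3 uses this mechanism.

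Several other ingredients are classical. Antisymmetric exchanges are a standard way to design nonlinear consensus rules with conserved quantities [14], and local flux representations are known for cellular automata [15]. The passage from associativity to an additive representation comes from the theory of functional equations [16]. Changing one agent at a time is the pivotal voter argument [17]. The new step is to derive a conservation law from vanishing influence alone.

### B. A Motivating Example

Place an even number $W\ge6$ of agents on a ring, each linked to the two nearest agents on either side. Agent $w$ has cost $\frac12(x-b_w)^2$, with label $b_w=1$ for even $w$ and $b_w=0$ for odd $w$. All agents start at $0$, use step size $\gamma$, and take the median of their five inputs.

Without an attack, three of these five inputs agree. Each agent converges to its own label, and the average model converges to the global minimizer $1/2$.

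Now flip the label of one odd agent to $1$. The even agents are unaffected. Each odd agent receives two maximal inputs from its even neighbors, so its median is the *largest* of its three odd inputs. The odd agent at ring distance $2j$ from the poisoned one therefore converges to $(1-\gamma)^{j-1}$. For $\gamma W\ll1$, one flipped label has moved the average model from $1/2$ to nearly $1$. Under the weighted mean, it moves by $1/W$.

One might hope to avoid this with a milder nonlinearity, such as $0.99\cdot\text{mean}+0.01\cdot\text{median}$. This leads to our question:

> ***Which aggregators make a single poisoned agent harmless on every large network?***

## II. Problem Formulation

Fix $d\ge3$. A *network* is a finite, connected, simple undirected graph $\mathcal G=(\mathcal W,\mathcal E)$ with $W$ agents and maximum degree at most $d$. It is *$d$-regular* if all degrees equal $d$. Let $\mathcal N_w$ be the set of neighbors of $w$.

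Agent $w$ holds a label $b_w\in\mathbb R^D$ and the cost $\hat f_w(x)=\frac12\|x-b_w\|^2$. Negative results for these costs also apply to any class that contains them. With $\mathcal R$ the set of $R$ regular (unpoisoned) agents, the goal is to minimize
$$f(x)=\frac1R\sum_{w\in\mathcal R}\hat f_w(x).$$
Let $\bar b$ be the average regular label, so that $\nabla f(x)=x-\bar b$. Assumptions 1–4 of [1] hold with $L=1$ whenever regular labels are within $\xi$ of $\bar b$ and poisoned labels are within $A$ of $\bar b$.

The global contamination rate is $\delta=1-R/W$. The local rate $\delta_{\max}$ is the largest poisoned fraction in the closed neighborhood of a regular agent. One poisoned agent in a $d$-regular network gives $\delta=1/W$ and $\delta_{\max}=1/(d+1)$.

> **Algorithm 1** (decentralized gradient descent). Set $\gamma=1/\sqrt K$ and $x_w^0=0$. For $k=0,\dots,K-1$, every agent $w$ computes
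> $$y_w^k=(1-\gamma)x_w^k+\gamma b_w,\qquad x_w^{k+1}=\mathrm{Agg}\big(y_w^k;\{y_v^k:v\in\mathcal N_w\}\big).$$

All agents use the same aggregator, which is not told who is poisoned. An agent with fewer than $d$ neighbors fills the missing inputs with its own $y_w^k$. This convention plays no role on $d$-regular networks, where all our lower bounds hold. On those networks, the weighted mean with Metropolis–Hastings weights is the arithmetic mean of the $d+1$ inputs.

Denote the average model over agents and iterations by
$$X_K(b)=\frac1{KW}\sum_{k=0}^{K-1}\sum_{w\in\mathcal W}x_w^k .$$

**Definition 1 (Influence and pivotal agents).** For $D=1$, the single-agent influence on $\mathcal G$ is
$$\mathcal I(\mathcal G)=\liminf_{K\to\infty}\ \sup_{b,b'}|X_K(b)-X_K(b')|,$$
where $b,b'\in[0,1]^W$ differ in at most one entry. An aggregator *has pivotal agents* if, for some $c>0$, there are arbitrarily large $d$-regular networks with $\mathcal I(\mathcal G)\ge c$.

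The weighted mean preserves the sum of the models, so it has $\mathcal I(\mathcal G)=1/W$ on every network. Influence compares two runs with identical regular data, and thus separates the effect of an attack from the bias due to heterogeneity. Scalar lower bounds also apply to vector aggregators that preserve a coordinate axis, by placing the labels on that axis.

## III. Robustness Analysis

We consider two classes of aggregators. Each theorem says which one it uses.

**Assumption 1 (Location aggregator).** The aggregator acts on each coordinate through a function $F:\mathbb R^{d+1}\to\mathbb R$ that is symmetric, is nondecreasing in each input, and satisfies $F(\alpha y+\beta\mathbf 1)=\alpha F(y)+\beta$ for all $\alpha,\beta\in\mathbb R$.

These are the standard axioms for a measure of location [18]. They cover the mean, the median, trimmed and Winsorized means, the Hodges–Lehmann estimator and all their convex combinations.

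The second class may couple coordinates, treat the agent's own input specially, and use thresholds proportional to the step size. Its members have the form
$$\mathrm{Agg}(y_0;y_1,\dots,y_d)=y_0+\gamma\, h\Big(\frac{y_1-y_0}{\gamma},\dots,\frac{y_d-y_0}{\gamma}\Big).\tag{1}$$
For scale equivariant rules, $\gamma$ cancels.

**Assumption 2 (Soft aggregator).** The map $h:(\mathbb R^D)^d\to\mathbb R^D$ is continuous, odd and symmetric, and $\ell(s)\triangleq h(s,0,\dots,0)$ is injective. There is $\kappa\in(0,\frac12]$ such that, in each coordinate,
$$(1-\kappa)t_{\min}+\kappa t_{\max}\le h(t_1,\dots,t_d)\le\kappa t_{\min}+(1-\kappa)t_{\max},\tag{2}$$
where $t_{\min}$ and $t_{\max}$ are the extremes of $0,t_1,\dots,t_d$ in that coordinate.

Condition (2) is the safety condition of approximate consensus [19]. It holds whenever the output is an average of the inputs with possibly data-dependent weights of at least $\kappa$.

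### A. Main Results

**Theorem 1.** *Let $d\ge3$ and let Assumption 1 hold. Then either $F$ is the arithmetic mean, or it has pivotal agents.*

There is no intermediate behavior: the worst-case influence is exactly $1/W$, or it does not tend to zero. In particular, mixing any positive amount of the median into the mean creates pivotal agents.

The difficult case is that of aggregators close to the mean, which discard no input. We treat it through the equilibria of Algorithm 1. For $u\in(\mathbb R^D)^W$, write
$$h_w(u)=h\big((u_v-u_w)_{v\in\mathcal N_w},0,\dots,0\big).$$

**Definition 2 (Steady state and immunity).** A point $x\in\mathbb R^D$ is a *steady state* of $(\mathcal G,b)$ if some $u$ satisfies
$$h_w(u)=x-b_w\quad\text{for all }w\in\mathcal W.\tag{3}$$
The aggregator is *immune* if, for every bounded $\mathcal B\subset\mathbb R^D$, we have $\sup\|x-x'\|\to0$ as $W\to\infty$. The supremum is over $d$-regular networks with $W$ agents, lists $b,b'\in\mathcal B^W$ that differ in at most one entry, and their respective steady states $x,x'$.

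**Lemma 1.** *Let Assumption 2 hold, and fix a network and its labels.*

*(a) A steady state exists. Every steady state lies in the smallest coordinate box containing the labels.*

*(b) As $\gamma\to0$, the local models at any fixed points of Algorithm 1 differ by $O(\gamma)$ and accumulate only at steady states.*

*(c) If the aggregation step is nonexpansive in some norm on $(\mathbb R^D)^W$, then the steady state is unique and equals $\lim_{K\to\infty}X_K(b)$.*

For monotone scalar rules, existence results of this kind belong to nonlinear Perron–Frobenius theory [20]. We can now classify the immune aggregators.

**Theorem 2.** *Let $d\ge3$ and $D\ge1$, and let Assumption 2 hold.*

*(i) The aggregator is immune if and only if there are odd homeomorphisms $\psi,\phi$ of $\mathbb R^D$ such that*
$$h(t_1,\dots,t_d)=\psi^{-1}\Big(\sum_{i=1}^d\phi(t_i)\Big),\tag{4}$$
*and $\int\psi(x-b)\,\mathrm d\mu(b)=0$ has at most one root $x$ for every compactly supported probability measure $\mu$. In that case, the steady state on every network is the unique root of*
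$$\sum_{w\in\mathcal W}\psi(x-b_w)=0.\tag{5}$$

*(ii) Suppose also that $h$ is Lipschitz, and that $h(\lambda Ut_1,\dots,\lambda Ut_d)=\lambda Uh(t_1,\dots,t_d)$ for all $\lambda>0$ and all orthogonal $U$. Then the aggregator is immune if and only if it is a weighted mean, that is, $h=a\sum_it_i$ for a constant $a$.*

For $D=1$, the root condition is automatic because $\psi$ is strictly monotone.

The graph does not appear in (5). Thus the two properties of the mean emphasized in [1] are linked: **robustness to one agent, at any rate of decay, forces exact independence of the topology**. The conservation law also extends beyond quadratic costs. Under (4), every fixed point of the iteration with differentiable costs satisfies $\sum_w\psi(\nabla\hat f_w(x_w))=0$, because the edge terms cancel in pairs.

**Remark 1.** Nonlinear immune rules exist once scale equivariance is dropped. For $D=1$, take $h=g(\sum_it_i)$, with $g$ odd and with slopes between $\frac1{2(d+1)}$ and $\frac1{d+1}$. This rule is immune although its steady state is generally biased, so bias alone does not produce pivotal agents. CG with a common threshold satisfies neither of our assumptions. It does preserve the sum of the models, and hence has $\mathcal I(\mathcal G)=1/W$.

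### B. Lower Bounds of Influence and Learning Errors

For aggregators that discard inputs, we obtain explicit constants without continuity or monotonicity. Write $y_{(1)}\ge\dots\ge y_{(d+1)}$ for the ordered scalar inputs.

**Definition 3 ($Q$-trimming aggregator).** A scalar aggregator is *$Q$-trimming* if:

1. its output is $z$ whenever the agent's own input is $z$ and at most $Q$ inputs differ from $z$;
2. for some fixed $\kappa\in(0,1]$, its output always lies between $(1-\kappa)y_{(d+1)}+\kappa y_{(Q+1)}$ and $y_{(1)}$.

For $2Q<d+1$, TriMean with $Q$ removals on each side is $Q$-trimming. So are FABA and uniformly weighted IOS with $Q$ removals. They remove a dissenting minority first [1, supplement], and they retain one of the $Q+1$ largest inputs with weight $1/(d+1-Q)$.

**Theorem 3.** *Let $1\le Q\le d/2-1$. There are arbitrarily large $d$-regular networks on which every $Q$-trimming aggregator has*
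$$\mathcal I(\mathcal G)\ge\frac1{2(d+1)}=\frac{\delta_{\max}}2 .$$
*If $d\ge2Q+5$, these networks can be chosen with edge expansion bounded below independently of $W$. Conversely, TriMean has $\mathcal I(\mathcal G)\le1/(d+1-2Q)$ on every $d$-regular network.*

For $Q\le(d+1)/4$, the two bounds for TriMean are within a factor of four. Table I summarizes the results.

**Table I.** Worst-case influence of one agent on arbitrarily large $d$-regular networks.

| Aggregator | Influence |
|---|---|
| Weighted mean | $1/W$ |
| Any other $F$ satisfying Assumption 1 | at least $c(F)>0$ |
| TriMean, with $Q$ as in Theorem 3 | between $\delta_{\max}/2$ and $1/(d+1-2Q)$ |
| FABA and IOS, with $Q$ as in Theorem 3 | at least $\delta_{\max}/2$ |
| Median (RFA in one dimension) | at least $1/12$ |

These bounds carry over to the learning error of [1]. Let $\bar x^k$ be the average model of the regular agents.

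**Corollary 1.** *Consider an aggregator other than the mean that satisfies Assumption 1, or one covered by Theorem 3. There are $c>0$ and arbitrarily large $d$-regular networks with the following property. For all $A,\xi>0$ and all large $K$, some instance with exactly one poisoned agent, disturbance at most $A$ and heterogeneity at most $\xi$ satisfies*
$$\frac1K\sum_{k=0}^{K-1}\|\nabla f(\bar x^k)\|^2\ge\frac{c^2}{16}\min\{A^2,\xi^2\}.$$
*In the setting of Theorem 3, one may take $c=\delta_{\max}/2$.*

On the same networks, the limiting error of the weighted mean is $O(A^2/W^2)$ by [1, Theorem 2]. When $A=\Theta(\xi)$, the gap is a factor $\Omega(W^2)$.

**Remark 2.** Our results concern worst-case topologies and, like the learning errors in [1], the limit $K\to\infty$. For soft aggregators, the constant $c(F)$ is not explicit. Theorems 1 and 3 describe the actual iterates from a common initialization. Theorem 2 describes steady states, and we do not claim that every rule of the form (4) is dynamically stable.

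## IV. Conclusion

Among location aggregators, topology-independent robustness to label poisoning characterizes the mean. Any other choice lets one agent move the model by a constant on some arbitrarily large networks. For soft aggregators, avoiding this requires a local conservation law, which gives a concrete design constraint for defenses intended for unknown topologies. It remains open how $c(F)$ depends on the distance from $F$ to the mean, and how the influence of nearly linear aggregators behaves on expanders.

## Appendix A: Proof of Lemma 1

Fix a coordinate and omit it from the notation. Suppose $|h_w(u)|\le M$ for all $w$, and put $e_w=\max u-u_w$. For $v\in\mathcal N_w$, condition (2) gives $u_w+h_w(u)\le\max u-\kappa e_v$. Hence $\kappa e_v\le e_w+M$. Following paths from a maximizer of $u$, we obtain
$$\max u-\min u\le C(W,\kappa)\,M.\tag{6}$$

**(a)** Let $(u,x)$ solve (3). In each coordinate, $h_w(u)\le0$ at a maximizer of $u$, and $h_w(u)\ge0$ at a minimizer. Thus $x$ lies in the box of the labels. With the normalization $u_1=0$, (6) then bounds $u$.

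These bounds hold uniformly for
$$h^\theta=\theta h+\frac{1-\theta}{d+1}\sum_it_i,\qquad\theta\in[0,1],$$
since each $h^\theta$ satisfies (2) with constant $\min\{\kappa,1/(d+1)\}$. Consider the maps $(u,x)\mapsto(x-b_w-h^\theta_w(u))_w$ on $\{u:u_1=0\}\times\mathbb R^D\cong\mathbb R^{DW}$. At $\theta=0$ the map is an affine bijection, because the graph is connected. Homotopy invariance of the Brouwer degree on a large ball gives a zero at $\theta=1$.

**(b)** At a fixed point, $h_w(y/\gamma)=x_w-b_w=(y_w-b_w)/(1-\gamma)$. The sign argument above places every $y_w$ in the box of the labels. For $\gamma\le1/2$, (6) then bounds $u_w=(y_w-y_1)/\gamma$, and $x_w-y_w=O(\gamma)$. Passing to a convergent subsequence gives (3).

**(c)** Let $T$ be the aggregation step, so that $y^{k+1}=(1-\gamma)T(y^k)+\gamma b$. Given a solution of (3), put $y_w^*=x+\gamma u_w$. Then $T(y^*)_w=x+\gamma(u_w+x-b_w)$, and
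$$(1-\gamma)T(y^*)_w+\gamma b_w-y_w^*=-\gamma^2(u_w+x-b_w).$$
Nonexpansiveness gives $\|y^{k+1}-y^*\|\le(1-\gamma)\|y^k-y^*\|+O(\gamma^2)$. It follows that $\|x_w^{k+1}-x\|=O((1-\gamma)^k+\gamma)$ for each $w$. Therefore
$$\|X_K(b)-x\|=O\Big(\frac1{\gamma K}+\gamma\Big)\to0 .$$
This holds for every steady state $x$, which proves uniqueness. ∎

## Appendix B: Proof of Theorem 2

**Sufficiency in (i).** Apply $\psi$ to (3) and sum over $w$. Since $\phi$ is odd, the edge terms cancel, and (5) follows.

Suppose immunity fails along a sequence of instances. The labels are bounded, and so are the steady states by Lemma 1(a). Along a subsequence, the two empirical label distributions converge weakly to the same compactly supported $\mu$, and the two steady states converge to distinct points. Both points are roots of $\int\psi(x-b)\,\mathrm d\mu(b)=0$, a contradiction.

**Necessity in (i).** Assume from now on that the aggregator is immune. The main idea is to unroll a cycle of the network into a long chain. A circulation around the cycle then becomes a slope along the chain, which a bounded number of agents at the ends can sustain. Immunity therefore forces the steady state to be unaffected by circulations, and this lets us rewire the network freely.

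*Step 1: Bounded coalitions.*

**Lemma 2.** *Let $\mathcal G_N$ be networks, not necessarily $d$-regular, whose sizes tend to infinity. On each, take two label lists with entries in a fixed bounded set that differ in at most $B$ entries, with $B$ fixed. Then any corresponding steady states satisfy $\|x_N-x_N'\|\to0$.*

*Proof.* Given a network, take one copy for each $\sigma\in\{0,1\}^d$. For $1\le i\le d-\deg w$, join $(w,\sigma)$ to $(w,\sigma')$, where $\sigma'$ is $\sigma$ with bit $i$ flipped. A connected component of this graph is $d$-regular and consists of at most $2^d$ full copies. Call it the *completion*.

Copy the labels and a solution $u$ of (3) to the completion. The new edges carry zero differences, so steady states remain steady states. On the completion, pass from one list to the other in at most $2^dB$ single changes. Each intermediate list has a steady state by Lemma 1(a), and each change moves it by $o(1)$. If the lists coincide, Definition 2 applies directly. ∎

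*Step 2: Circulations do not change the steady state.* A *field* assigns vectors $t_{wv}=-t_{vw}$ to the oriented edges. Write $h_w[t]=h((t_{wv})_{v\in\mathcal N_w},0,\dots,0)$. A field is a *gradient* if $t_{wv}=u_v-u_w$ for some $u$.

**Lemma 3.** *Suppose a field $t$ satisfies $h_w[t]=x-b_w$ for all $w$. Then every steady state $x^*$ of $(\mathcal G,b)$ equals $x$.*

*Proof.* The *rank* of $t$ is the least $r$ for which
$$t_{wv}=u_v-u_w+\sum_{j=1}^rn^j_{wv}\,p_j,$$
with $p_j\in\mathbb R^D$ and antisymmetric integer-valued functions $n^j$. It is at most $|\mathcal E|$. We use induction on $r$, over all networks and labels at once.

We first choose an antisymmetric integer function $n$ with nonzero sum along some cycle. If $r\ge1$, take $n=n^r$. It has such a cycle, since otherwise it would be a gradient and $r$ would not be minimal. If $r=0$, pass to the completion, which contains a cycle. Let $n$ be $\pm1$ on one edge of that cycle and zero elsewhere.

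On $\mathcal W\times\mathbb Z$, join $(w,i)$ to $(v,i+n_{wv})$ for each $v\in\mathcal N_w$. Fix $w_1$ on the chosen cycle. Let $\mathcal G_N$ be the component of $(w_1,0)$ in the subgraph induced by $|i|\le N$. Traversing the cycle repeatedly shows that the size of $\mathcal G_N$ tends to infinity.

Put $M=\max|n_{wv}|$. A vertex $(w,i)$ of $\mathcal G_N$ with $|i|\le N-M$ has exactly one neighbor above each neighbor of $w$. There are at most $2MW$ other vertices.

Let $t^*$ be a gradient field that witnesses $x^*$. Lift $t$ and $t^*$ to fields $\tilde t$ and $\tilde t^*$ on $\mathcal G_N$, and define two label lists by
$$b'_{(w,i)}=x-h_{(w,i)}[\tilde t\,],\qquad b^*_{(w,i)}=x^*-h_{(w,i)}[\tilde t^*].$$
Both labels equal $b_w$ when $|i|\le N-M$. All labels lie in a finite set independent of $N$, because truncation only replaces some arguments of $h$ with zero.

The field $\tilde t^*$ is a gradient, so $x^*$ is a steady state of $(\mathcal G_N,b^*)$. We claim that $x$ is a steady state of $(\mathcal G_N,b')$. For $r=0$ this is immediate. For $r\ge1$, the lift of $n$ is the gradient of $(w,i)\mapsto i$, so $\tilde t$ has rank at most $r-1$. A steady state of $(\mathcal G_N,b')$ exists by Lemma 1(a), and it equals $x$ by the induction hypothesis.

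The two lists differ in at most $2MW$ entries. Lemma 2 gives $x=x^*$. ∎

*Step 3: The steady state does not depend on the network.* By Lemma 3, the steady state is unique. It is also unchanged when an edge is added or deleted, provided both graphs are networks. Indeed, a gradient field on the smaller graph extends by zero to a field on the larger one, and Lemma 3 applies.

These moves connect all networks on $\mathcal W$:

1. Delete edges to obtain a spanning tree.
2. If some vertex $w$ has degree at least three, join two leaves lying in different branches at $w$, and delete the edge from $w$ into one of these branches. This gives a tree with a smaller value of $\sum_v\max\{\deg v-2,0\}$. Repeat until the tree is a path.
3. On a path $w_1,\dots,w_W$, for $2\le j<W$, add $w_1w_{j+1}$ and delete $w_jw_{j+1}$. This reverses the first $j$ vertices and uses degrees at most $3\le d$. Reversing the whole path does not change the graph, and prefix reversals generate all permutations.

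Hence the steady state is a symmetric function $V(b_1,\dots,b_W)$ of the labels alone.

*Step 4: A group law.* Apply Lemma 1(a) to a single edge with labels $-c$ and $c$. Equation (3) reads $\ell(s)=x+c$ and $-\ell(s)=x-c$, so $\ell(s)=c$. Thus $\ell$ is a continuous bijection, and it is a homeomorphism by invariance of domain. Define
$$p\oplus q=h(\ell^{-1}(p),\ell^{-1}(q),0,\dots,0).$$
This operation is continuous and commutative, and $p\oplus0=p$. Oddness and symmetry of $h$ give $(-p)\oplus(-q)=-(p\oplus q)$ and $p\oplus(-p)=0$.

Call a list $(c_1,\dots,c_m)$ *balanced* if $V(-c_1,\dots,-c_m)=0$. This property does not depend on the order. Every field on a tree is a gradient. So, on any chosen tree of maximum degree at most $d$, the list is balanced exactly when some field has $h_w[t]=c_w$ for all $w$.

On a star with $j\le d$ leaves, this gives
$$(c,-p_1,\dots,-p_j)\text{ is balanced}\iff c=h(\ell^{-1}(p_1),\dots,\ell^{-1}(p_j),0,\dots,0).\tag{7}$$
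Take the list $(c,-p,-q)$, and place first $c$ and then $-q$ at the center. We obtain
$$c=p\oplus q\iff q=c\oplus(-p).\tag{8}$$

On a path $1,\dots,m+1$, put $q_i=\ell(t_{i,i+1})$ and $q_0=0$. For $i\le m$ we have $h_i[t]=(-q_{i-1})\oplus q_i$. By (8), this equals $c_i$ exactly when $q_i=c_i\oplus q_{i-1}$. Also $h_{m+1}[t]=-q_m$. Therefore
$$(c_1,\dots,c_m,-c)\text{ is balanced}\iff c=c_m\oplus(c_{m-1}\oplus(\cdots\oplus c_1)).\tag{9}$$
Taking $m=3$ and exchanging $c_1$ with $c_3$ proves associativity. So $(\mathbb R^D,\oplus)$ is an abelian topological group. Comparing (7) with (9) gives
$$h(t_1,\dots,t_d)=\ell(t_1)\oplus\cdots\oplus\ell(t_d).$$

We now use two classical facts. A topological group that is a topological manifold is a Lie group [21]. A connected abelian Lie group is isomorphic to the product of a Euclidean space and a torus. Our group is simply connected and has dimension $D$, so it is isomorphic to $(\mathbb R^D,+)$.

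Thus there is a homeomorphism $\psi$ with $\psi(p\oplus q)=\psi(p)+\psi(q)$. It is odd, and (4) holds with $\phi=\psi\circ\ell$. As in the sufficiency proof, $V(b)$ solves (5). Conversely, if $x$ solves (5), then $(x-b_w)_w$ is balanced by (9). Hence (3) is solvable and $x=V(b)$.

*Step 5: The root condition.* Let $x$ and $x'$ be roots for a compactly supported $\mu$. The origin lies in the convex hull of the compact set
$$\{(\psi(x-b),\psi(x'-b)):b\in\operatorname{supp}\mu\}.$$
We may therefore assume that $\mu$ has finitely many atoms $\beta_j$, with weights $\pi_j$.

Take $\lfloor N\pi_j\rfloor$ agents with label $\beta_j$. The sums
$$e_N=\sum_j\lfloor N\pi_j\rfloor\,\psi(x-\beta_j),\qquad e_N'=\sum_j\lfloor N\pi_j\rfloor\,\psi(x'-\beta_j)$$
are bounded in $N$. Add one more agent. If its label is $x+\psi^{-1}(e_N)$, the steady state is $x$. If its label is $x'+\psi^{-1}(e_N')$, the steady state is $x'$. These labels are bounded, so Lemma 2 gives $x=x'$. This proves (i).

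**Proof of (ii).** Weighted means are immune by (i). Conversely, let $h$ be immune.

The vector $\ell(s)$ is fixed by every orthogonal map that fixes $s$, so it is parallel to $s$. Equivariance then gives $\ell(s)=as$ for a constant $a$, and $a>0$ by (2).

Every map $\lambda U$ is an automorphism of $\oplus$. Hence $\psi\circ(\lambda U)\circ\psi^{-1}$ is continuous and additive, and so it is linear. Every linear subspace is the fixed set of an orthogonal map. Consequently, $\psi$ maps it onto a linear subspace, which has the same dimension because $\psi$ is a homeomorphism.

Fix a unit vector $e$. Then $\psi(\lambda e)=g(\lambda)\psi(e)$ for an odd increasing homeomorphism $g$ of $\mathbb R$. Linearity of the conjugated scalings gives $g(\lambda\lambda')=g(\lambda)g(\lambda')$ for $\lambda,\lambda'>0$. Thus $g(\lambda)=\lambda^q$ on $(0,\infty)$ for some $q>0$. For $\varepsilon\ge0$, (4) yields
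$$h(e,\varepsilon e,0,\dots,0)=a(1+\varepsilon^q)^{1/q}e,$$
$$h((1+\varepsilon)e,-e,0,\dots,0)=a\big((1+\varepsilon)^q-1\big)^{1/q}e.$$
Lipschitz continuity at $\varepsilon=0$ forces $q\ge1$ in the first identity and $q\le1$ in the second. So $\psi$ is linear on every line through the origin.

If $D\ge2$, take orthonormal $e,e'$, and let $U_\theta$ rotate their plane by the angle $\theta$. On the two-dimensional image of this plane, $\psi\circ U_\theta\circ\psi^{-1}$ is a continuous one-parameter matrix group $\exp(\theta J)$ with least period $2\pi$. Hence $J$ has eigenvalues $\pm\mathrm i$, and $\exp(\theta J)=\cos\theta\,I+\sin\theta\,J$. It follows that
$$\psi(\cos\theta\,e+\sin\theta\,e')=\cos\theta\,\psi(e)+\sin\theta\,\psi(e').$$
So $\psi$ is linear on every plane through the origin, and hence linear.

In all dimensions, (4) now reads $h=a\sum_it_i$. The self-weight $1-da$ is positive by (2). ∎

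## Appendix C: Proof of Theorem 3

Put $z_k=1-(1-\gamma)^k$. This is the trajectory of an isolated agent with label $1$. We regard Algorithm 1 as continued for all $k\ge0$.

**Lemma 4.** *Let $\mathcal S$ be the disjoint union of nonempty sets of agents $\mathcal L_0,\dots,\mathcal L_n$, and let $\beta,\kappa\in(0,1]$. Suppose that, for every $K$:*

- *all labels and iterates on $\mathcal S$ lie in $[0,\beta]$;*
- *$b_w=\beta$ and $x_w^k=\beta z_k$ for $w\in\mathcal L_0$;*
- *for $w\in\mathcal L_j$ with $j\ge1$,*
$$x_w^{k+1}\ge(1-\kappa)\min_{v\in\mathcal S}y_v^k+\kappa\min_{v\in\mathcal L_{j-1}}y_v^k.\tag{10}$$

*Then $\frac1K\sum_{k<K}x_w^k\to\beta$ for every $w\in\mathcal S$.*

*Proof.* Put $e_w^k=\beta-x_w^k$ and $M_k=\max_{w\in\mathcal S}e_w^k\in[0,1]$. Since $\beta-y_w^k\le e_w^k+\gamma$, we have $M_{k+1}\le M_k+\gamma$.

Fix $k$, and let $\eta=\beta(1-\gamma)^k\le M_k$. We claim that, for $0\le i\le n$ and $w\in\mathcal L_0\cup\dots\cup\mathcal L_i$,
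$$e_w^{k+i}\le(1-\kappa^i)M_k+\kappa^i\eta+i\gamma.$$
On $\mathcal L_0$ this holds because $e_w^{k+i}\le\eta$. Assume the claim for $i$. For $w\in\mathcal L_j$ with $1\le j\le i+1$, (10) gives
$$e_w^{k+i+1}\le(1-\kappa)M_k+\kappa\big[(1-\kappa^i)M_k+\kappa^i\eta\big]+(i+1)\gamma,$$
which is the claim for $i+1$.

Thus $M_{k+n}\le(1-\kappa^n)M_k+(1-\gamma)^k+n\gamma$. Sum over $k<K$ and use $\sum_{k<K}M_{k+n}\ge\sum_{k<K}M_k-n$. This gives
$$\frac{\kappa^n}K\sum_{k<K}M_k\le\frac nK+\frac1{\gamma K}+n\gamma\longrightarrow0.\qquad∎$$

**The networks.** Put $r=Q+1$, so that $2\le r\le d/2$. Let $s$ be the even member of $\{d,d+1\}$. For $n\ge2$, take copies $\mathcal C_1,\mathcal C_2,\mathcal L_1,\dots,\mathcal L_n$ of $\mathbb Z_s$. To *join two copies with degree $j$* means to link each $i$ in the first to $i,\dots,i+j-1$ in the second. Join

- $\mathcal C_1$ to $\mathcal L_1$ with degree $\lceil r/2\rceil$;
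- $\mathcal C_2$ to $\mathcal L_1$ with degree $\lfloor r/2\rfloor$;
- $\mathcal L_j$ to $\mathcal L_{j+1}$ with degree $r$, for $1\le j<n$.

Inside each copy, add a regular graph that brings all degrees to $d$. Such a graph exists because $s$ is even and the missing degree is between $0$ and $s-1$. The result is connected, since a join of degree at least two is connected and every agent of $\mathcal C_1\cup\mathcal C_2$ has a neighbor in $\mathcal L_1$.

**The lower bound.** Give label $1$ to $\mathcal L_0=\mathcal C_1\cup\mathcal C_2$ and label $0$ to all other agents. Each agent of $\mathcal L_0$ has at most $\lceil r/2\rceil\le Q$ neighbors outside $\mathcal L_0$. By the first property in Definition 3, all of them follow $z_k$.

For $j\ge1$, each agent of $\mathcal L_j$ has $Q+1$ neighbors in $\mathcal L_{j-1}$. The second property therefore gives (10), and it keeps all iterates in $[0,1]$. By Lemma 4, $X_K\to1$.

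With all labels zero, $X_K=0$. Change the labels of $\mathcal L_0$ from $0$ to $1$ one at a time. One of these $2s$ changes moves $X_K$ by at least $(1-o(1))/(2s)$. Since $s\le d+1$, the lower bound follows.

**Expansion.** The argument did not use the edges inside $\mathcal L_1,\dots,\mathcal L_n$. If $d-2r\ge3$, replace these edges with an $r$-regular graph inside $\mathcal L_n$ and a $(d-2r)$-regular expander on $\mathcal L_1\cup\dots\cup\mathcal L_n$.

For large $n$, the expander can be placed without repeating an edge. This follows from the Sauer–Spencer theorem [22]: two graphs on $N$ vertices with maximum degrees $\Delta_1,\Delta_2$ can be placed edge-disjointly if $2\Delta_1\Delta_2<N$. The new network is connected and contains an expander on all but $2s$ vertices. Its edge expansion is therefore bounded below independently of $n$.

**The upper bound.** TriMean is 1-Lipschitz in the maximum norm. Raising one input by $\Delta$ raises the order statistics by nonnegative amounts that sum to $\Delta$. It therefore raises TriMean by at most $\Delta/(d+1-2Q)$.

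Consider two runs whose labels differ by at most $1$ at a single agent. The largest difference $E_k$ between their local models satisfies $E_0=0$ and
$$E_{k+1}\le(1-\gamma)E_k+\frac{\gamma}{d+1-2Q}.$$
Hence $E_k\le1/(d+1-2Q)$ for all $k$. ∎

## Appendix D: Proof of Theorem 1

Monotonicity and translation equivariance make $F$ 1-Lipschitz in the maximum norm. Let $a_j$ be the value of $F$ on $j$ ones and $d+1-j$ zeros. Then $0=a_0\le a_1\le\dots\le a_{d+1}=1$. Comparison with two-valued inputs gives
$$F(y)\ge(1-a_j)y_{(d+1)}+a_jy_{(j)},\tag{11}$$
and also $F(y)\le(1-a_j)y_{(j+1)}+a_jy_{(1)}$. Applying the latter to $y$ and $-y$ shows that
$$a_j=0\ \Longrightarrow\ y_{(d+1-j)}\le F(y)\le y_{(j+1)}.\tag{12}$$
In particular, if $a_j=0$ and at most $j$ inputs differ from $z$, then $F(y)=z$.

Suppose $F$ is not the mean, and put $\nu=\lfloor d/2\rfloor$. There are three cases.

**Case 1: $a_1>0$.** Put $h(t)=F(0,t_1,\dots,t_d)$. Then $\ell(s)=a_1s$, and (11) together with oddness gives (2) with $\kappa=a_1$. All hypotheses of Theorem 2(ii) hold with $D=1$.

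If the aggregator were immune, then $F$ would be linear. Symmetry and $F(\mathbf 1)=1$ would make it the mean. Hence it is not immune.

So there are arbitrarily large $d$-regular networks, with uniformly bounded label lists differing in at most one entry, whose steady states are a fixed positive distance apart. One affine change of variable places all these labels in $[0,1]$ and leaves a distance of at least some $c>0$. By Lemma 1(c) with the maximum norm, these steady states are the limits of $X_K$. Thus $\mathcal I(\mathcal G)\ge c$.

**Case 2: $a_1=0<a_\nu$.** Let $Q$ be the largest index with $a_Q=0$. Then $1\le Q\le d/2-1$. By (11) and (12), $F$ is $Q$-trimming with $\kappa=a_{Q+1}$, and Theorem 3 applies.

**Case 3: $a_\nu=0$.** This case includes the median. Take a cycle $\mathcal S$ of even length $N>d$. Join it with degree $\nu$ to a set $\mathcal H$ of $N$ agents with label $1$. Join it with degree $d-2-\nu$ to a set $\mathcal Z$ of $N$ agents with label $0$, omitting $\mathcal Z$ if this degree is zero. Add regular graphs inside $\mathcal H$ and $\mathcal Z$ to obtain a $d$-regular network.

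Each agent of $\mathcal H$ or $\mathcal Z$ has at most $\nu$ neighbors outside its own set. By (12), $\mathcal H$ follows $z_k$ and $\mathcal Z$ stays at $0$, whatever happens on $\mathcal S$.

Let the labels on $\mathcal S$ lie in $[0,\frac12]$, and assume inductively that $0\le x_w^k\le z_k/2$ on $\mathcal S$. An agent $w\in\mathcal S$ then has three inputs from $\mathcal S$, say
$$z_{k+1}/2\ge\alpha_1\ge\alpha_2\ge\alpha_3\ge0 .$$
It also has $\nu$ inputs equal to $z_{k+1}$ and $d-2-\nu$ inputs equal to zero. We claim that
$$\frac{\alpha_1+\alpha_2}2\le x_w^{k+1}\le\alpha_1.\tag{13}$$

The upper bound follows from (12). If $d=2\nu$, then (12) also gives $x_w^{k+1}\ge\alpha_1$. If $d=2\nu+1$, lower the $\nu$ largest inputs to $\alpha_1+\alpha_2$, and lower $\alpha_3$ to zero. The resulting multiset is invariant under $y\mapsto\alpha_1+\alpha_2-y$, so $F$ equals $(\alpha_1+\alpha_2)/2$ on it. Monotonicity proves (13), which also closes the induction.

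If all labels on $\mathcal S$ are zero, then $\mathcal S$ stays at zero. Now give label $1/2$ to two adjacent agents of $\mathcal S$. By (13), both follow $z_k/2$. Let $\mathcal L_j$ be the set of agents at distance $j$ from this pair along the cycle. Then (13) implies (10) with $\kappa=1/2$. By Lemma 4, the time averages on $\mathcal S$ tend to $1/2$.

The cycle contains at least a third of the agents, so $X_K$ increases by at least $1/6-o(1)$. One of the two label changes accounts for at least half of this. Hence $\mathcal I(\mathcal G)\ge1/12$. ∎

## Appendix E: Proof of Corollary 1

Take a network from Theorem 1 or 3 with $\mathcal I(\mathcal G)\ge c$ and $W\ge8/c$. For all large $K$, there are lists $b,b'\in[0,1]^W$ that differ at one agent and satisfy $|X_K(b)-X_K(b')|\ge3c/4$. Declare that agent poisoned in both instances. The two instances then have the same $f$.

All iterates lie in $[0,1]$, so removing this agent changes each average by at most $1/W$. The two time averages of $\bar x^k$ therefore differ by at least $c/2$. One of them is at distance at least $c/4$ from $\bar b$. By Jensen's inequality, that instance has learning error at least $c^2/16$, and its heterogeneity and disturbance are at most $1$.

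For general $A$ and $\xi$, put $\sigma=\min\{A,\xi\}$. Apply the argument to $y\mapsto\mathrm{Agg}(\sigma y)/\sigma$ and multiply the labels by $\sigma$. Under Assumption 1, this is the same aggregator. In the setting of Theorem 3, it is again $Q$-trimming, so the same networks apply. ∎

## References

[1] J. Peng, W. Li, S. Vlaski, and Q. Ling, "Topology-independent robustness of the weighted mean under label poisoning attacks in heterogeneous decentralized learning," arXiv:2601.02682, 2026.

[2] J. Peng, W. Li, S. Vlaski, and Q. Ling, "Mean aggregator is more robust than robust aggregators under label poisoning attacks on distributed heterogeneous data," *J. Mach. Learn. Res.*, 2025.

[3] D. Yin, Y. Chen, K. Ramchandran, and P. Bartlett, "Byzantine-robust distributed learning: Towards optimal statistical rates," *ICML*, 2018.

[4] Q. Xia, Z. Tao, Z. Hao, and Q. Li, "FABA: An algorithm for fast aggregation against Byzantine attacks in distributed neural networks," *IJCAI*, 2019.

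[5] Z. Wu, T. Chen, and Q. Ling, "Byzantine-resilient decentralized stochastic optimization with robust aggregation rules," *IEEE Trans. Signal Process.*, 2023.

[6] K. Pillutla, S. M. Kakade, and Z. Harchaoui, "Robust aggregation for federated learning," *IEEE Trans. Signal Process.*, 2022.

[7] L. He, S. P. Karimireddy, and M. Jaggi, "Byzantine-robust decentralized learning via ClippedGossip," arXiv:2202.01545, 2022.

[8] R. Gaucher, A. Dieuleveut, and H. Hendrikx, "Unified breakdown analysis for Byzantine robust gossip," arXiv:2410.10418, 2024.

[9] A. van Elst, I. Colin, and S. Clémençon, "Robust distributed estimation: Extending gossip algorithms to ranking and trimmed means," arXiv:2505.17836, 2025.

[10] B. Golub and M. O. Jackson, "Naïve learning in social networks and the wisdom of crowds," *Amer. Econ. J.: Microeconomics*, 2010.

[11] S. Cerreia-Vioglio, R. Corrao, and G. Lanzani, "Dynamic opinion aggregation: Long-run stability and disagreement," *Rev. Econ. Stud.*, 2024.

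[12] S. Morris, "Contagion," *Rev. Econ. Stud.*, 2000.

[13] E. Berger, "Dynamic monopolies of constant size," *J. Combin. Theory Ser. B*, 2001.

[14] D. Bauso, L. Giarré, and R. Pesenti, "Non-linear protocols for optimal distributed consensus in networks of dynamic agents," *Systems Control Lett.*, 2006.

[15] T. Hattori and S. Takesue, "Additive conserved quantities in discrete-time lattice dynamical systems," *Physica D*, 1991.

[16] J. Aczél, *Lectures on Functional Equations and Their Applications*. Academic Press, 1966.

[17] S. Barberà, "Pivotal voters: A new proof of Arrow's theorem," *Econ. Lett.*, 1980.

[18] P. J. Bickel and E. L. Lehmann, "Descriptive statistics for nonparametric models II. Location," *Ann. Statist.*, 1975.

[19] B. Charron-Bost, M. Függer, and T. Nowak, "Fast, robust, quantizable approximate consensus," *ICALP*, 2016.

[20] S. Gaubert and J. Gunawardena, "The Perron–Frobenius theorem for homogeneous, monotone functions," *Trans. Amer. Math. Soc.*, 2004.

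[21] D. Montgomery and L. Zippin, *Topological Transformation Groups*. Interscience, 1955.

[22] N. Sauer and J. Spencer, "Edge disjoint placement of graphs," *J. Combin. Theory Ser. B*, 1978.
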